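# Optimality conditions for planar non-Newtonian flow by a comparison argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first-order necessary and second-order sufficient optimality conditions of Wachsmuth and Roubíček for the distributed control of unsteady non-Newtonian flow. The setting is theirs: a bounded planar domain of class $C^{2+\mu}$, a potential stress with growth exponent $2\le p<4$, and controls and initial data to which Kaplický's regularity theorem applies. Both conditions follow from one energy estimate, supplemented at second order by an $L^4$ bound for the linearized equation. Higher regularity of neighbouring states and of the adjoint state is not needed. As a result, the sufficient condition holds for a $C^2$ stress and a target in $L^2$, in place of $C^3$ and $L^q$, $q>4$.

**Key words.** Optimal control, shear-dependent viscosity, optimality conditions, energy method.

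**Mathematics Subject Classification:** Primary 49K20, Secondary 76D55, 76A05

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain of class $C^{2+\mu}$, $\mu>0$, and let $Q=\Omega\times(0,T)$. Given $\gamma>0$ and $u_d\in L^2(Q)$, the problem is to minimize

$$J(u,f)=\frac12\|u-u_d\|_{L^2(Q)}^2+\frac\gamma2\|f\|_{F^s}^2 \tag{1.1}$$

over all controls $f\in F^s$ and velocities $u$ related by

$$\begin{aligned}
u_t-\operatorname{div}\sigma(\mathrm Du)+(u\cdot\nabla)u+\nabla\pi&=f,\qquad \operatorname{div}u=0\quad\text{in }Q,\\
u|_{\partial\Omega}&=0,\qquad u(0)=u_0 .
\end{aligned}\tag{1.2}$$

Here $\mathrm Du$ is the symmetric part of $\nabla u$. The stress $\sigma$, the initial value $u_0$ and the Hilbert space $F^s\subset L^2(Q)$, $s>0$, are described in Section 2.

Wachsmuth and Roubíček proved two theorems about this problem: a necessary condition of first order and a sufficient condition of second order [12, Theorems 3.9 and 4.5]. Their proof starts from Kaplický's regularity theorem [6] and uses uniform gradient bounds for all states near the reference state $\bar u$. Parabolic $L^{2+\delta}$ estimates then give Lipschitz continuity and Fréchet differentiability of the control-to-state map. Finally, maximal $L^q$ regularity [3] and a bootstrap show that the adjoint state has a bounded gradient, which controls the second-order remainder.

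We replace these steps by a single comparison lemma and use it twice. Comparing a perturbed state with $\bar u$ gives the first theorem. Comparing it with $\bar u+z$, where $z$ solves the linearized equation, gives the second. The reason is that $\bar u+z$ satisfies the perturbed state equation up to a defect of second order in $z$, and monotonicity turns this defect into an error of the same order. Thus $\sigma$ is expanded to second order only along the linear solution $z$, and the adjoint state is needed only in the energy space.

Kaplický's theorem remains an input, but only in qualitative form and for the one state $\bar u$. The first theorem needs no other regularity theory. The second also uses $\nabla z\in L^4(Q)$. This appears in [12, Lemma 4.1] as a consequence of [3]; we prove it by an energy argument from stationary Stokes estimates. The additional hypotheses $\sigma\in C^3$ and $u_d\in L^q(Q)$, $q>4$, of [12, Theorem 4.5] are not used.

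The first-order part of the argument builds on earlier ideas. Weak limits of difference quotients, controlled by weighted energy estimates, were used for quasilinear control problems by Casas and Fernández [4]. Sokołowski and Stebel [10] computed first-order shape derivatives for the present fluid model using regularity of the unperturbed flow alone. For further first-order results see Slawig [9] on steady flows, and Arada [1], who treats unsteady flows by passing to the limit in intermediate optimality conditions. Our contribution is the comparison with $\bar u+z$, which carries the energy method to second order.

Section 2 fixes the setting. The comparison lemma and the necessary condition (Theorem 3.2) are in Section 3. The sufficient condition (Theorem 4.4) is proved in Section 4, and Section 5 records two by-products.

## 2 Setting and preliminary results

The following assumptions, taken from [12], hold throughout. The stress $\sigma$ is the gradient of $B\mapsto\Phi(|B|^2)$ on $\mathbb R^{2\times2}_{\rm sym}$, where $\Phi\in C^3$ is nonnegative and $\Phi(0)=0$. Thus $\sigma\in C^2$, $\sigma(0)=0$, and $\sigma'(B)$ is symmetric. For some $p\in[2,4)$, positive constants $C_i$, and all symmetric $B,\xi$,

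$$\sigma'(B)\xi:\xi\ge C_1(1+|B|^2)^{\frac{p-2}2}|\xi|^2,\qquad |\sigma'(B)|\le C_2(1+|B|^2)^{\frac{p-2}2},\tag{2.1}$$

$$|\sigma''(B)|\le C_3(1+|B|^2)^{\frac{p-3}2}.\tag{2.2}$$

The letters $c,\kappa$ denote positive constants that may change from line to line. For $\theta$ in one of the intervals $[0,\frac14]$ and $[\frac34,1]$, we have $|(1-\theta)B+\theta B'|\ge\frac12\max\{|B|,|B'|\}$. Hence

$$\int_0^1\sigma'\big((1-\theta)B+\theta B'\big)\xi:\xi\,\mathrm d\theta\ \ge\ \kappa(1+|B|)^{p-2}|\xi|^2.\tag{2.3}$$

We write $\|\cdot\|_q$ and $\|\cdot\|_{q,Q}$ for the norms of $L^q(\Omega)$ and $L^q(Q)$, and $(\cdot,\cdot)$ for the scalar product of $L^2(Q)$. Let $V$ be the space of solenoidal fields in $H^1_0(\Omega)^2$, and $H$ its closure in $L^2$. Put

$$\mathcal V=L^2(0,T;V),\qquad X=L^p(0,T;V\cap W^{1,p}(\Omega)),\qquad W=\{u\in\mathcal V: u_t\in\mathcal V'\}.$$

Ladyzhenskaya's inequality

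$$\|v\|_4^2\le c\|v\|_2\|v\|_{H^1(\Omega)}\tag{2.4}$$

shows that $\mathcal V\cap L^\infty(0,T;H)$ embeds into $L^4(Q)$. Recall also that $W$ embeds into $C([0,T];H)$. The elements of $W$ that vanish at $t=0$, respectively $t=T$, form the spaces $W_0$ and $W_T$. The set $\mathcal D$ of smooth solenoidal fields with compact support in $\Omega\times[0,T)$ is dense in $X$ and in $W_T$. Korn's and Poincaré's inequalities are used without comment.

### 2.1 The state equation

Fix $s>0$ and $\tau>0$. As in [12], the control space $F^s$ consists of the functions on $Q$ whose extension by zero to negative times belongs to

$$W^{1+s,2}(-\tau,T;L^2(\Omega))\cap L^2(-\tau,T;W^{s,2}(\Omega)),$$

with the Hilbert norm of that space. We also keep the hypothesis of [12] on the initial value.

**Assumption 1.** *The field $u_0$ is the value at time $0$ of the unforced flow that starts at time $-\tau$ from an element of $V\cap W^{2+\eta,2}(\Omega)$. Here $\eta>0$, or $\eta=0$ if $p=2$.*

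**Theorem 2.1** (Kaplický [6]). *Consider (1.2) on the interval $I=(-\tau,T)$, with initial value in $V\cap W^{2+\eta,2}(\Omega)$ as above. Suppose that $f(-\tau)\in L^2(\Omega)$, $f\in L^\infty(I;L^q(\Omega))$ and $f_t\in L^q(I;W^{-1,q}(\Omega))$ for some $q>2$. Then the weak solution satisfies $u_t\in L^2(I;V)$, and $\nabla u$ is Hölder continuous on $\bar\Omega\times[t_0,T]$ for every $t_0\in I$.*

The theorem applies to the zero extension of any $f\in F^s$. Indeed, for $q>2$ close to $2$, the trace and Sobolev embeddings give

$$f\in C(\bar I;W^{s/2,2})\subset L^\infty(I;L^q),\qquad f_t\in W^{s,2}(I;L^2)\subset L^q(I;W^{-1,q}).$$

In particular, $u_0\in V\cap W^{1,\infty}(\Omega)$.

Define $N:W\cap X\to X'$ by

$$\langle N(u),\phi\rangle=\langle u_t,\phi\rangle+\int_Q\big(\sigma(\mathrm Du)-u\otimes u\big):\mathrm D\phi .$$

The weak form of (1.2) is $N(u)=f$, $u(0)=u_0$. For each $f\in L^2(Q)$ it has a unique solution $u=S(f)\in W\cap X$, see [7, 8]. By (2.3), $\sigma(B):B\ge\kappa|B|^p$. Testing with $u$ therefore shows that $S$ maps bounded subsets of $L^2(Q)$ to bounded subsets of $X\cap L^\infty(0,T;H)$, and hence of $L^4(Q)$.

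From now on, fix $\bar f\in F^s$ and put $\bar u=S(\bar f)$ and $A=\sigma'(\mathrm D\bar u)$. Constants may depend on $\bar f$. Since $A_t=\sigma''(\mathrm D\bar u)\mathrm D\bar u_t$, Theorem 2.1 gives

$$\nabla\bar u,\ A\in C(\bar Q),\qquad A_t\in L^2(Q).\tag{2.5}$$

### 2.2 The linearized and adjoint equations

We use the classical Hilbert space theory in the following form; see [2, Theorems 1.1 and 4.2].

**Proposition 2.2** (Lions). *Let $\mathcal A(t):V\to V'$ be uniformly bounded linear operators, weakly measurable in $t$, with $\langle\mathcal A(t)v,v\rangle\ge\kappa\|v\|_V^2-\omega\|v\|_2^2$ for some $\omega\ge0$.*

*(a) The map $z\mapsto z_t+\mathcal Az$ is an isomorphism of $W_0$ onto $\mathcal V'$.*

*(b) Suppose also that $\omega=0$ and that $\mathcal A$ is symmetric and Lipschitz continuous in $t$. Then the solution for a right-hand side in $L^2(0,T;H)$ lies in $H^1(0,T;H)\cap C([0,T];V)$.*

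Define $\Lambda:W_0\to\mathcal V'$ and $\Lambda^*:W_T\to\mathcal V'$ by

$$\langle\Lambda z,\phi\rangle=\langle z_t,\phi\rangle+a(z,\phi),\qquad \langle\Lambda^*\phi,z\rangle=-\langle\phi_t,z\rangle+a(z,\phi),$$

where $a(z,\phi)=\int_Q(A\mathrm Dz-2\bar u\otimes z):\mathrm D\phi$. Both maps are isomorphisms by (2.5) and Proposition 2.2(a), with time reversed for $\Lambda^*$. Moreover, $\langle\Lambda z,\phi\rangle=\langle\Lambda^*\phi,z\rangle$ for $z\in W_0$ and $\phi\in W_T$.

The *adjoint state* is $\bar w=(\Lambda^*)^{-1}(\bar u-u_d)\in W_T$. It is the weak solution of

$$\begin{aligned}
-w_t-\operatorname{div}\big(\sigma'(\mathrm D\bar u)^\top\mathrm Dw\big)-(\bar u\cdot\nabla)w+(\nabla\bar u)^\top w+\nabla\tilde\pi&=\bar u-u_d,\\
\operatorname{div}w=0,\qquad w|_{\partial\Omega}=0,\qquad w(T)&=0 .
\end{aligned}\tag{2.6}$$

In particular, it satisfies the very weak formulation

$$\langle\Lambda z,\bar w\rangle=(\bar u-u_d,z)\qquad\text{for all }z\in W_0.\tag{2.7}$$

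Since $\Lambda$ is onto, no other element of $\mathcal V$ satisfies (2.7).

## 3 First-order necessary conditions

### 3.1 A comparison lemma

The lemma compares exact states $u_n$ with approximate states $v_n$. It bounds the error by the defect, and expresses the effect of the error on the cost through $\bar w$.

**Lemma 3.1.** *Let $h_n\to0$ in $L^2(Q)$, let $z_n\in W_0$ with $\nabla z_n\to0$ in $L^4(Q)$, and let $0<\varepsilon_n\to0$. Put*

$$u_n=S(\bar f+h_n),\qquad v_n=\bar u+z_n,\qquad r_n=\frac{u_n-v_n}{\varepsilon_n},\qquad d_n=\frac{N(u_n)-N(v_n)}{\varepsilon_n},$$

*and $m_n=(1+|\mathrm Dz_n|)^{(p-2)/2}$. Suppose that, with $c$ independent of $n$ and a bounded sequence $(g_n)$ in $\mathcal V'$,*

*(i) $|\langle d_n,\phi\rangle|\le c\|m_n\mathrm D\phi\|_{2,Q}$ for all $\phi\in X$;*

*(ii) $\langle d_n-g_n,\phi\rangle\to0$ for each $\phi\in\mathcal D$.*

*Then $(r_n)$ is bounded in $\mathcal V$, and $(\bar u-u_d,r_n)-\langle g_n,\bar w\rangle\to0$.*

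*Proof.* Both $(u_n)$ and $(v_n)$ are bounded in $X\cap L^4(Q)$, the latter because $p<4$. The function $r_n\in W_0\cap X$ satisfies

$$\langle r_{n,t},\phi\rangle+\int_Q\big(A_n\mathrm Dr_n-(u_n+v_n)\otimes r_n\big):\mathrm D\phi=\langle d_n,\phi\rangle\qquad(\phi\in X),\tag{3.1}$$

where $A_n=\int_0^1\sigma'((1-\theta)\mathrm Dv_n+\theta\mathrm Du_n)\,\mathrm d\theta$. As $\mathrm D\bar u$ is bounded, (2.3) gives $A_n\xi:\xi\ge\kappa m_n^2|\xi|^2$.

Test (3.1) with $r_n\mathbf 1_{(0,t)}$. By (i) and (2.4),

$$\frac12\|r_n(t)\|_2^2+\kappa\int_0^t\|m_n\mathrm Dr_n\|_2^2\le c\Big(\int_0^t\|m_n\mathrm Dr_n\|_2^2\Big)^{1/2}+c\int_0^t\|u_n+v_n\|_4\|r_n\|_2^{1/2}\|\mathrm Dr_n\|_2^{3/2}.$$

Since $m_n\ge1$, Young's inequality yields

$$\|r_n(t)\|_2^2+\kappa\int_0^t\|\mathrm Dr_n\|_2^2\le c+c\int_0^t\|u_n+v_n\|_4^4\,\|r_n\|_2^2 .$$

By Gronwall's lemma, $(r_n)$ is bounded in $\mathcal V$.

It follows that $u_n$, like $v_n$, converges to $\bar u$ in $\mathcal V$. Hence $A_n\to A$ in measure. By (2.1), $(A_n)$ is bounded in $L^{p/(p-2)}(Q)$, and $p/(p-2)\in(2,\infty]$. Vitali's theorem gives $A_n\to A$ in $L^2(Q)$. Therefore, for $\phi\in\mathcal D$,

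$$\langle\Lambda r_n-d_n,\phi\rangle=\int_Q\big((A-A_n)\mathrm Dr_n+(u_n+v_n-2\bar u)\otimes r_n\big):\mathrm D\phi\to0 .$$

Together with (ii), this shows that the functionals

$$\phi\mapsto\langle\Lambda^*\phi,r_n\rangle-\langle g_n,\phi\rangle$$

tend to zero at each $\phi\in\mathcal D$. They are uniformly bounded on $W_T$, where $\mathcal D$ is dense. So they also tend to zero at $\phi=\bar w$, which is the second assertion. $\square$

### 3.2 Necessary conditions

**Theorem 3.2.** *Under the assumptions of Section 2, let $\bar f$ be locally optimal in $F^s$, $s>0$, and let $\bar u=S(\bar f)$. Then (2.6) has a unique very weak solution $\bar w\in L^2(0,T;V)$, and*

$$\int_Q\bar w\cdot h+\gamma(\bar f,h)_{F^s}=0\qquad\text{for all }h\in F^s.\tag{3.2}$$

*Proof.* Existence and uniqueness of $\bar w$ were shown in Section 2.2. Apply Lemma 3.1 with $\varepsilon_n=1/n$, $h_n=h/n$, $z_n=0$ and $g_n=d_n=h$. For large $n$, optimality gives

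$$0\le n\big(J(u_n,\bar f+h/n)-J(\bar u,\bar f)\big)=(\bar u-u_d,r_n)+\gamma(\bar f,h)_{F^s}+\frac{\|r_n\|_{2,Q}^2+\gamma\|h\|_{F^s}^2}{2n}.$$

The right-hand side tends to $(\bar w,h)+\gamma(\bar f,h)_{F^s}$. Replacing $h$ by $-h$ gives (3.2). $\square$

This is [12, Theorem 3.9], with the factor $\gamma$ from (1.1) that is omitted in the preprint's formula.

## 4 Second-order sufficient conditions

The Lagrangian is $L(u,f,w)=J(u,f)-\langle N(u)-f,w\rangle$. For $h\in F^s$ and $z=\Lambda^{-1}h$, its second variation at $(\bar u,\bar f,\bar w)$ in the direction $(z,h)$ is

$$L''[h]=\|z\|_{2,Q}^2+\gamma\|h\|_{F^s}^2+\int_Q\big(2z\otimes z-\sigma''(\mathrm D\bar u)[\mathrm Dz,\mathrm Dz]\big):\mathrm D\bar w .\tag{4.1}$$

This is the form in the coercivity condition [12, (4.31)]. The sign of the integral is the one dictated by the Lagrangian [12, (3.30)]; it is misprinted in the preprint's expanded formula. We first show that $\nabla z\in L^4(Q)$, so that the integral exists.

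### 4.1 Regularity of the linearized state

We use two known estimates for stationary Stokes systems.

**Proposition 4.1.** *(a) If $g\in L^2(\Omega)$ and $b\in V$ satisfy $\int_\Omega\nabla b:\nabla\phi=\int_\Omega g\cdot\phi$ for all $\phi\in V$, then $\|b\|_{H^2(\Omega)}\le c\|g\|_2$.*

*(b) Let $M$ be a continuous field of linear maps of $\mathbb R^{2\times2}$ on $\bar\Omega$, with $M\xi:\xi\ge\kappa|\xi|^2$ for all $\xi$. If $G\in L^4(\Omega)$ and $v\in V$ satisfy $\int_\Omega M\nabla v:\nabla\phi=\int_\Omega G:\nabla\phi$ for all $\phi\in V$, then $\|\nabla v\|_4\le c\|G\|_4$. The constant depends only on $\Omega$, $\kappa$, a bound for $M$, and a modulus of continuity of $M$.*

Part (a) is classical [11, Chapter I, §2]. Part (b) is a special case of [5, Theorem 2.6], whose $W^{1,4}$ solution equals $v$ by uniqueness in $V$.

**Lemma 4.2.** *For $h\in L^2(Q)$, the function $z=\Lambda^{-1}h$ satisfies $\|\nabla z\|_{4,Q}\le c\|h\|_{2,Q}$.*

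*Proof.* Define $\mathcal A(t):V\to V'$ by $\langle\mathcal A(t)v,\phi\rangle=\int_\Omega A(t)\mathrm Dv:\mathrm D\phi$. We first show that, uniformly in $t$,

$$\|\nabla v\|_4^2\le c\|\nabla v\|_2\|\mathcal A(t)v\|_2\qquad\text{if }v\in V\text{ and }\mathcal A(t)v\in H.\tag{4.2}$$

Let $b\in V$ solve $\int_\Omega\nabla b:\nabla\phi=\langle\mathcal A(t)v,\phi\rangle$ for all $\phi\in V$. Then $\|\nabla b\|_2\le c\|\nabla v\|_2$, and $\|b\|_{H^2}\le c\|\mathcal A(t)v\|_2$ by Proposition 4.1(a). Set $M\xi=A(t)\xi^{\rm sym}-\frac{C_1}2\xi^\top$, so that $M\xi:\xi\ge\frac{C_1}2|\xi|^2$. Since $\int_\Omega(\nabla v)^\top:\nabla\phi=0$ for $\phi\in V$, Proposition 4.1(b) applies with $G=\nabla b$. Thus $\|\nabla v\|_4\le c\|\nabla b\|_4$, and (2.4) applied to $\nabla b$ gives (4.2).

Now write $\Lambda z=h$ as

$$z_t+\mathcal Az=g,\qquad z(0)=0,\tag{4.3}$$

where $g$ is the projection of $h-(\bar u\cdot\nabla)z-(z\cdot\nabla)\bar u$ onto $H$. By (2.5) and the boundedness of $\Lambda^{-1}$, we have $\|g\|_{2,Q}\le c\|h\|_{2,Q}$.

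Suppose first that $A\in C^1([0,T];C(\bar\Omega))$. By Proposition 2.2(b), both $z_t$ and $\mathcal Az$ lie in $L^2(0,T;H)$, and $e=\langle\mathcal Az,z\rangle$ is continuous with $e(0)=0$. The symmetry of $A$ gives

$$\begin{aligned}e(t+\delta)-e(t)={}&\int_\Omega\big((\mathcal Az)(t+\delta)+(\mathcal Az)(t)\big)\cdot\big(z(t+\delta)-z(t)\big)\\&+\int_\Omega\big(A(t+\delta)-A(t)\big)\mathrm Dz(t+\delta):\mathrm Dz(t).\end{aligned}$$

Divide by $\delta$ and let $\delta\to0$ in $L^1_{\rm loc}(0,T)$. We find that $e$ is absolutely continuous, with

$$e'=2\int_\Omega\mathcal Az\cdot(g-\mathcal Az)+\int_\Omega A_t\mathrm Dz:\mathrm Dz .$$

By (4.2), the last integral is at most $c\|A_t\|_2\,e^{1/2}\|\mathcal Az\|_2$. Hence

$$e'+\|\mathcal Az\|_2^2\le2\|g\|_2^2+c\|A_t\|_2^2\,e .$$

Gronwall's lemma and (4.2) now give

$$\|\nabla z\|_{4,Q}^4\le c\,\Big(\max_{[0,T]}e\Big)\|\mathcal Az\|_{2,Q}^2\le c\|g\|_{2,Q}^4 .\tag{4.4}$$

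The constant depends on $A$ only through its ellipticity, its bound, its modulus of continuity, and $\|A_t\|_{2,Q}$.

For $A$ as in (2.5), extend $A$ constantly beyond $t=0$ and $t=T$, and mollify in time. This preserves symmetry and worsens none of these four quantities. The mollified coefficients converge uniformly to $A$. By the energy estimate, the corresponding solutions of (4.3), with $g$ fixed, converge to $z$ in $\mathcal V$. They satisfy (4.4) uniformly, and Fatou's lemma finishes the proof. $\square$

### 4.2 Expansion of the cost and sufficiency

**Proposition 4.3.** *For $h\in F^s$ with $\|h\|_{2,Q}\to0$,*

$$J(S(\bar f+h),\bar f+h)-J(\bar u,\bar f)=(\bar w,h)+\gamma(\bar f,h)_{F^s}+\tfrac12L''[h]+o(\|h\|_{2,Q}^2).$$

*Proof.* Take any sequence $h_n\in F^s\setminus\{0\}$ tending to zero in $L^2(Q)$. We apply Lemma 3.1 with

$$z_n=\Lambda^{-1}h_n,\qquad\varepsilon_n=\|h_n\|_{2,Q}^2 .$$

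By Lemma 4.2, the functions $\zeta_n=z_n/\sqrt{\varepsilon_n}$ and their gradients are bounded in $L^4(Q)$. In particular, $\nabla z_n\to0$ in $L^4(Q)$.

Since $N(u_n)=\bar f+h_n=N(\bar u)+\Lambda z_n$, Taylor's formula gives

$$\langle d_n,\phi\rangle=\int_Q\big(\zeta_n\otimes\zeta_n-R_n[\mathrm D\zeta_n,\mathrm D\zeta_n]\big):\mathrm D\phi,\qquad R_n=\int_0^1(1-\theta)\,\sigma''(\mathrm D\bar u+\theta\mathrm Dz_n)\,\mathrm d\theta .$$

Define $g_n$ by the same formula, with the bounded field $R=\frac12\sigma''(\mathrm D\bar u)$ in place of $R_n$. Then $(g_n)$ is bounded in $\mathcal V'$.

Because $p-3\le\frac{p-2}2\le1$, assumption (2.2) implies

$$|R_n|\le c\,m_n\le c(1+|\mathrm Dz_n|).$$

The first inequality and Hölder's inequality give (i). The second shows that $(R_n)$ is bounded in $L^4(Q)$. As $R_n\to R$ in measure, we get $R_n\to R$ in $L^2(Q)$. This gives (ii), since

$$|\langle d_n-g_n,\phi\rangle|\le\|R_n-R\|_{2,Q}\,\|\mathrm D\zeta_n\|_{4,Q}^2\,\|\mathrm D\phi\|_{\infty,Q}.$$

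Lemma 3.1 now yields $u_n-\bar u=z_n+\varepsilon_nr_n$ with $(r_n)$ bounded in $\mathcal V$. Using its second assertion and (2.7), we obtain

$$\begin{aligned}\tfrac12\|u_n-u_d\|_{2,Q}^2-\tfrac12\|\bar u-u_d\|_{2,Q}^2&=(\bar u-u_d,z_n)+\varepsilon_n(\bar u-u_d,r_n)+\tfrac12\|z_n+\varepsilon_nr_n\|_{2,Q}^2\\&=(\bar w,h_n)+\varepsilon_n\langle g_n,\bar w\rangle+\tfrac12\|z_n\|_{2,Q}^2+o(\varepsilon_n).\end{aligned}$$

The term $\varepsilon_n\langle g_n,\bar w\rangle$ is half the integral in (4.1) for $h=h_n$. Adding the increment $\gamma(\bar f,h_n)_{F^s}+\frac\gamma2\|h_n\|_{F^s}^2$ of the control cost proves the claim. $\square$

**Theorem 4.4.** *Under the assumptions of Section 2, let $u_d\in L^2(Q)$ and $\bar f\in F^s$, $s>0$. Suppose that $\bar u=S(\bar f)$ and $\bar w$ satisfy (2.6) and (3.2), and that for some $\alpha>0$*

$$L''[h]\ge\alpha\|h\|_{F^s}^2\qquad\text{for all }h\in F^s.$$

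*Then for each $\beta\in(0,\alpha/2)$ there is $\rho>0$ such that*

$$J(S(f),f)\ge J(\bar u,\bar f)+\beta\|f-\bar f\|_{F^s}^2$$

*for all $f\in F^s$ with $\|f-\bar f\|_{L^2(Q)}<\rho$. In particular, this inequality holds on a ball around $\bar f$ in $F^s$, and $\bar f$ is a strict local minimizer.*

*Proof.* Put $h=f-\bar f$. Proposition 4.3 and (3.2) give

$$J(S(f),f)-J(\bar u,\bar f)\ge\frac\alpha2\|h\|_{F^s}^2+o(\|h\|_{2,Q}^2).$$

The assertion follows from $\|h\|_{2,Q}\le c\|h\|_{F^s}$. $\square$

This contains [12, Theorem 4.5].

## 5 Concluding remarks

The argument has two by-products under the same assumptions. First, Theorem 3.2 and Proposition 4.3 give the second-order necessary condition: at a local minimizer, $L''[h]\ge0$ for all $h\in F^s$. Second, the bound on $(r_n)$ in the proof of Proposition 4.3 shows that

$$\|S(\bar f+h)-S(\bar f)-\Lambda^{-1}h\|_{\mathcal V}=O(\|h\|_{2,Q}^2)\qquad\text{as }\|h\|_{2,Q}\to0,\ h\in F^s .$$

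Hence $S:F^s\to L^2(0,T;V)$ is Fréchet differentiable, and our $z=\Lambda^{-1}h$ is the direction $S'(\bar f)h$ used in [12].

The restrictions to two dimensions and to $2\le p<4$ remain. They enter through Theorem 2.1, through (2.4), and through the exponents in Lemma 3.1 and Proposition 4.3.
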